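\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Act}{\mathit{Act}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Sync}{\mathit{Sync}}
\newcommand{\Async}{\mathit{Async}^{m,n}}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\bbisim}{\mathrel{\underline{\leftrightarrow}_{b}}}
\newcommand{\conf}[1]{\langle #1\rangle}

\title{Desynchronisable closed loop systems:\\
a short proof and a corrected condition on the buffer size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a deterministic plant and supervisor whose synchronous closed loop
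system is well posed and has the reordering and diamond properties. Beohar and
Cuijpers stated that this system is preserved, modulo branching bisimilarity,
when two bags of arbitrary positive sizes are inserted and their interaction
with the plant is hidden. We give a short proof, based on a single equation, for
unbounded bags and for bags with a separate bound on each message. The original
statement also covers bags with a bound on their total contents, and there it is
false: a one-state system refutes it for every finite size of the plant's output
bag. Our proof identifies exactly which of these instances are true. With an
output bag of total size $n$, bisimilarity holds if and only if no reachable
state enables both a plant output $b$ and a sequence of $n$ plant outputs other
than $b$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A supervisor is usually designed as if it exchanged messages with its plant
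instantaneously~\cite{RW}. In an implementation the messages wait in buffers,
where they can cross and overtake each other. A closed loop system is called
\emph{desynchronisable} when the buffers do not change its behaviour.

Conditions of this kind go back to the foam rubber wrapper principle for delay
insensitive circuits~\cite{Udding}, and Fischer and Janssen~\cite{FJ} studied
them modulo failure equivalence. Beohar and Cuijpers~\cite{BC} considered
deterministic components, bags as buffers, and branching bisimilarity. Their
main theorem~\cite[Theorem~5.10]{BC} asserts that three conditions, namely well
posedness, reordering and the diamond property, give desynchronisability for all
bag sizes $m,n>0$. Its proof uses three lemmas and a relation with five clauses.
There are six transfer cases, each subdivided by the contents of the bags and by
the clauses, and the details are deferred to a technical report. The same
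authors went on to treat partial synchronous systems~\cite{BCpartial} and
queues, showing that half-duplex queues remove the need for the diamond
property~\cite{BCdiamonds}; see also~\cite{Thesis}.

In this paper we replace the case analysis by one invariant. We attach a
synchronous state $x$ to the plant and a synchronous state $y$ to the
supervisor. If $u$ and $v$ list, in a suitable order, the messages on their way
to the plant and to the supervisor, then
\[
  x\cdot u=y\cdot v .
\]
In words, the two parties would agree on the state if each read its pending
messages. The equation is symmetric in the two parties, so its invariance takes
one computation for sending and one for receiving.

The proof also shows that the theorem of~\cite{BC} needs a correction. A plant
can silently fill a finite bag and thereby shut out another of its outputs, so
the statement as printed is false (Example~\ref{ex:counter}). Under the
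hypotheses of~\cite{BC}, Theorem~\ref{thm:main} proves every instance of that
statement that is true, and refutes all the others.

The equation itself is due to Beohar and Cuijpers: it is the last clause, C5, of
their relation. Our contribution is to see that this clause is invariant on its
own, to exploit its symmetry, and to find the exact condition on the size. Our
one auxiliary fact, Lemma~\ref{lem:commute}, is a standard commutation argument
in the tradition of Keller~\cite{Keller}, and a one-letter form of the
generalised diamond property of~\cite{BC}; we prove it here. We have not seen
the full texts of~\cite{BCpartial,BCdiamonds,Thesis}, so our comparisons refer
to the statement and the proof as presented in~\cite{BC}.

\subsection{Architecture}

We use construction method M1 of~\cite{BC}. An \emph{input bag} of size $m$
carries messages from the supervisor to the plant, and an \emph{output bag} of
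size $n$ carries messages back. The supervisor's interactions with the bags are
visible, and the plant's are hidden.

Bags are described in two ways in~\cite{BC}. In Section~1.1 of that paper a bag
is a family of independent queues, one for each message. In its Definition~4.2,
to which its theorem refers, all messages compete for the same places. The two
descriptions agree for unbounded bags but differ once a bound is imposed, and we
treat both.

\subsection{Outline}

Sections~\ref{sec:background}--\ref{sec:async} fix the equivalence and the two
closed loop systems. Section~\ref{sec:DCL} contains the three conditions, the
theorem with its proof, and the counterexample. Section~\ref{sec:conclusions}
compares the proof with the original one.

\section{Background}\label{sec:background}

Let $\Act$ be a set of messages. For $c\in\Act$, the actions $!c$ and $?c$ send
and receive $c$. We write the communicated action simply as $c$, and the silent
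action as $\tau$. Transition systems have an initial state and need not be
finite. A possibly empty sequence of silent steps is written $\step{\tau^*}$.

A transition system is \emph{deterministic} if every state has at most one
successor for each action. In that case $q\cdot w$ denotes the state reached
from $q$ by the word $w$, if there is one. \emph{An equation between such
expressions includes the assertion that both sides are defined.}

\begin{definition}[\cite{GW}]\label{def:bb}
A relation $\Phi$ between states is a \emph{branching bisimulation} if the
following holds for $\Phi$ and for its converse. Whenever $q$ is related to $r$
and $q\step{\alpha}q'$, either $\alpha=\tau$ and $q'$ is related to $r$, or
there is a path $r\step{\tau^*}r'\step{\alpha}r''$ with $q$ related to $r'$ and
$q'$ related to $r''$. States related by a branching bisimulation are
\emph{branching bisimilar}, written $\bbisim$. Two systems are branching
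bisimilar if their initial states are.
\end{definition}

Suppose that $\Phi$ relates states $q$ of a deterministic system without silent
steps to states $C$ of an arbitrary system. Then $\Phi$ is a branching
bisimulation if and only if, for all $(q,C)\in\Phi$ and all visible actions $c$:
\begin{itemize}
\item[(B1)] if $C\step{\tau}C'$, then $(q,C')\in\Phi$;
\item[(B2)] if $C\step{c}C'$, then $q\cdot c$ is defined and
  $(q\cdot c,C')\in\Phi$;
\item[(B3)] if $q\cdot c$ is defined, then there is a path
  $C\step{\tau^*}C'\step{c}C''$.
\end{itemize}
Indeed, (B1) and (B2) are what Definition~\ref{def:bb} demands for the steps of
$C$. For the steps of $q$ it demands (B3) together with $(q,C')\in\Phi$ and
$(q\cdot c,C'')\in\Phi$, and these two memberships follow from (B1) and (B2).

\section{Supervisory control theory}\label{sec:sct}

As in~\cite{BC}, the set $\Act$ is partitioned into the plant inputs $\In$ and
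the plant outputs $\Out$, which are called $I_P^?$ and $I_P^!$ there.

\begin{definition}
A \emph{plant} $P$ is a deterministic transition system with actions among $?a$
for $a\in\In$ and $!b$ for $b\in\Out$. A \emph{supervisor} $S$ is a
deterministic transition system with actions among $!a$ for $a\in\In$ and $?b$
for $b\in\Out$. We also write $P$ and $S$ for their initial states.

The \emph{synchronous closed loop system} $\Sync$ has as states the pairs
$(p,s)$ of a plant state and a supervisor state, and starts in $q_0=(P,S)$. It
has a step $(p,s)\step{c}(p',s')$ when $p\step{!c}p'$ and $s\step{?c}s'$, or
when $p\step{?c}p'$ and $s\step{!c}s'$.
\end{definition}

This is the transition system of the term $\partial_H(P\parallel_\gamma S)$
of~\cite{BC}. It has no silent steps. It is deterministic, because the
components are deterministic and each message has only one possible sender.

\section{From synchrony to asynchrony}\label{sec:async}

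The contents of a bag form a finite multiset $\xi$ of messages. We write
$\varepsilon$ for the empty multiset, and $\xi\oplus c$ and $\xi\ominus c$ for
adding and removing one copy of $c$. An \emph{ordering} of $\xi$ is a word in
which each message occurs as often as in $\xi$.

\begin{definition}
Let $k\in\{1,2,\dots\}\cup\{\infty\}$. A \emph{shared bag} of size $k$ has room
for $c$ if it contains fewer than $k$ messages in total. A \emph{per-message
bag} of size $k$ has room for $c$ if it contains fewer than $k$ copies of $c$.
\end{definition}

\begin{definition}\label{def:async}
The \emph{asynchronous closed loop system} $\Async$ has states
$\conf{p,\mu,\nu,s}$. Here $\mu$ is a multiset over $\In$, held in a bag of size
$m$, and $\nu$ is a multiset over $\Out$, held in a bag of size $n$. The initial
state is $C_0=\conf{P,\varepsilon,\varepsilon,S}$, and the steps are
\[
\begin{array}{ll}
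\conf{p,\mu,\nu,s}\step{\tau}\conf{p',\mu,\nu\oplus c,s}
  &\text{if $p\step{!c}p'$ and the output bag has room for $c$,}\\[2pt]
\conf{p,\mu,\nu,s}\step{\tau}\conf{p',\mu\ominus c,\nu,s}
  &\text{if $p\step{?c}p'$ and $c\in\mu$,}\\[2pt]
\conf{p,\mu,\nu,s}\step{c}\conf{p,\mu\oplus c,\nu,s'}
  &\text{if $s\step{!c}s'$ and the input bag has room for $c$,}\\[2pt]
\conf{p,\mu,\nu,s}\step{c}\conf{p,\mu,\nu\ominus c,s'}
  &\text{if $s\step{?c}s'$ and $c\in\nu$.}
\end{array}
\]
\end{definition}

With shared bags, this is the transition system of the term
\[
\tau_{\hat I}\bigl(\partial_{H\cup\hat H}
  (P\parallel_{\gamma'}B^{m,n}[\varepsilon,\varepsilon]\parallel_{\gamma'}S)\bigr)
\]
of~\cite[Section~4]{BC}. The encapsulation blocks every unmatched send and
receive, the four rules are the four cases of the communication function
$\gamma'$, and the abstraction hides the two that involve the plant.

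An empty bag has room for every message. So $\Async$ can imitate a run of
$\Sync$ in \emph{lockstep}, by following each send at once with the matching
receive. If $q_0\cdot w=(p,s)$, this gives a run from $C_0$ to
$\conf{p,\varepsilon,\varepsilon,s}$ whose visible actions spell $w$.

\section{Desynchronisable closed loop system}\label{sec:DCL}

We first restate Definitions~5.2--5.4 of~\cite{BC} in the present notation.

\begin{definition}\label{def:wp}
$\Sync$ is \emph{well posed} if there is a set $W$ of states, containing $q_0$,
such that whenever $q\in W$ and a component of $q$ can send $c$, the state
$q\cdot c$ is defined and lies in $W$.
\end{definition}

Every step of $\Sync$ has a sender, so $W$ contains all reachable states. Hence
$q\cdot c$ is defined whenever a component of a reachable state $q$ can send
$c$.

\begin{definition}\label{def:re}
$\Sync$ has the \emph{reordering property} if, for every reachable $q=(p,s)$,
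word $w$ and message $c$ such that $q\cdot wc$ is defined:
\begin{itemize}
\item if $wc\in\In^*$ and $p$ can receive $c$, then $q\cdot c$ is defined;
\item if $wc\in\Out^*$ and $s$ can receive $c$, then $q\cdot c$ is defined.
\end{itemize}
\end{definition}

\begin{definition}\label{def:di}
$\Sync$ has the \emph{diamond property} if $q\cdot cd=q\cdot dc$ whenever $q$ is
reachable, $c\neq d$, and both $q\cdot c$ and $q\cdot d$ are defined.
\end{definition}

The next notion does not occur in~\cite{BC}. It matters only for finite shared
bags.

\begin{definition}\label{def:over}
A word $v\in\Out^*$ is \emph{overtaking} if there are a reachable state $q$ and
a message $b\in\Out$, not occurring in $v$, such that $q\cdot b$ and $q\cdot v$
are both defined.
\end{definition}

In the two lemmas below, $\Sync$ satisfies
Definitions~\ref{def:wp}--\ref{def:di}, and the bags have either kind and any
sizes.

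\begin{lemma}[Commutation]\label{lem:commute}
If $q$ is reachable, $q\cdot c$ and $q\cdot w$ are defined, and $c$ does not
occur in $w$, then $q\cdot cw=q\cdot wc$.
\end{lemma}

\begin{proof}
We use induction on $w$, the empty word being trivial. For $w=dw'$ the diamond
property gives $q\cdot cd=q\cdot dc$. So the induction hypothesis applies at
$q\cdot d$, and $q\cdot cdw'=q\cdot dcw'=q\cdot dw'c$.
\end{proof}

Let $\Phi$ relate $y$ to $\conf{p,\mu,\nu,s}$ when $y$ is a reachable state of
$\Sync$ with supervisor component $s$, and
\begin{equation}\label{eq:inv}
  x\cdot u=y\cdot v
\end{equation}
for some reachable state $x$ with plant component $p$, some ordering $u$ of
$\mu$ and some ordering $v$ of $\nu$. Taking $x=y=q_0$ shows that
$(q_0,C_0)\in\Phi$.

\begin{lemma}[Invariance]\label{lem:inv}
The relation $\Phi$ satisfies \textup{(B1)} and \textup{(B2)}.
\end{lemma}

\begin{proof}
Take a related pair, with $x,y,u,v$ as in~\eqref{eq:inv}, and consider a step of
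the plant.
\begin{itemize}
\item \emph{The plant sends $c$.} By well posedness $x\cdot c$ is defined. The
message $c\in\Out$ does not occur in $u\in\In^*$, so Lemma~\ref{lem:commute}
gives
\[
  (x\cdot c)\cdot u=x\cdot uc=y\cdot vc .
\]
\item \emph{The plant receives $c$.} Write $u=u_1cu_2$ with $c$ not in $u_1$.
Since $x\cdot u_1c$ is defined, so is $x\cdot c$, by reordering.
Lemma~\ref{lem:commute} gives
\[
  (x\cdot c)\cdot u_1u_2=x\cdot u_1cu_2=y\cdot v .
\]
\end{itemize}
By determinism, the new plant state is the plant component of $x\cdot c$. So in
both cases we have obtained~\eqref{eq:inv} for the new contents of the bags,
with $x\cdot c$ in place of $x$ and with the same $y$. This proves (B1).

Equation~\eqref{eq:inv} and Definitions~\ref{def:wp}--\ref{def:di} are unchanged
when $(P,\In,x,u)$ and $(S,\Out,y,v)$ are interchanged. Hence a step in which
the supervisor sends or receives $c$ preserves~\eqref{eq:inv}, with $y\cdot c$
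in place of $y$ and with the same $x$. This proves (B2).
\end{proof}

\begin{theorem}\label{thm:main}
Let $P$ and $S$ be a deterministic plant and supervisor such that $\Sync$ is
well posed and has the reordering and diamond properties. Let
$m,n\in\{1,2,\dots\}\cup\{\infty\}$.
\begin{enumerate}
\item With per-message bags, $\Sync\bbisim\Async$.
\item With shared bags, $\Sync\bbisim\Async$ if and only if every overtaking
word has length less than $n$. In particular, $\Sync\bbisim\Async$ whenever
$n=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part~1 and the `if' direction of part~2, it remains to verify (B3) for
$\Phi$. Take a related pair, with $x,y,u,v$ as in~\eqref{eq:inv}, and suppose
that $y\cdot c$ is defined. Then the supervisor is ready to send $c$ if
$c\in\In$, and to receive $c$ if $c\in\Out$.

Since $x\cdot u$ is defined, the plant can silently receive all of $u$. This
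empties the input bag and brings the plant to the plant component of
$x\cdot u=y\cdot v$. If $c\in\In$, or if $c$ occurs in $v$, the visible step $c$
is now possible.

Otherwise $c\in\Out$ does not occur in $v$. By Lemma~\ref{lem:commute} the state
$y\cdot vc$ is defined, so the plant is ready to send $c$. The output bag has
room for it: in part~1 the bag contains no copy of $c$, and in part~2 the word
$v$ is overtaking, as witnessed by $y$ and $c$, so $|v|<n$. The plant silently
sends $c$, and the supervisor receives it. This proves (B3).

For the `only if' direction, let $q=(p,s)$, $b$ and $v$ be as in
Definition~\ref{def:over}, with $|v|\geq n$. Passing to a prefix, we may assume
$|v|=n$. Run $\Async$ in lockstep to $\conf{p,\varepsilon,\varepsilon,s}$, and
then let the plant silently send $v$, reaching a state $C$. By (B1) and (B2),
any branching bisimulation that relates $q_0$ to $C_0$ relates $q$ to $C$. In
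$C$ the input bag is empty, and the output bag is full and does not contain $b$.
So $C$ has neither a silent step nor a $b$-step, although $q\cdot b$ is defined.
This contradicts (B3).
\end{proof}

The condition in part~2 does not follow from the other three.

\begin{example}\label{ex:counter}
Let $\In=\{a\}$ and $\Out=\{b,c\}$, and put
\[
  P={?a}.P+{!b}.P+{!c}.P,\qquad S={!a}.S+{?b}.S+{?c}.S .
\]
Then $\Sync$ has one state, with a loop for each message, so
Definitions~\ref{def:wp}--\ref{def:di} hold. With a shared output bag of finite
size $n$, the plant can silently send $c$ exactly $n$ times. After that, $b$
cannot happen until a visible $c$ has happened, whereas $\Sync$ always offers
$b$. The word $c^n$ is overtaking, and the two systems are not branching
bisimilar for any $m$ and any finite $n$. This
refutes~\cite[Theorem~5.10]{BC} as printed.
\end{example}

We end with three consequences. The first gives the exact hypothesis missing
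from the printed theorem. The second recovers the $\tau$-inertness
of~\cite[Corollary~5.11]{BC} in the bisimilar cases. The third holds even when
the output bag is too small.

\begin{corollary}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}
\item With shared bags, $\Sync\bbisim\Async$ holds for all $m,n>0$ if and only
if no reachable state of $\Sync$ enables two different plant outputs.
\item If $\Sync\bbisim\Async$, then $C\bbisim C'$ for every step
$C\step{\tau}C'$ from a reachable state of $\Async$.
\item For both kinds of bag and all sizes, $\Sync$ and $\Async$ have the same
finite sequences of visible actions.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) By the theorem, bisimilarity holds for all sizes exactly when there is no
nonempty overtaking word. Prefixes of overtaking words are overtaking, so this
means that there is none of length one.

(2) In this case the proof of the theorem shows that $\Phi$ is a branching
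bisimulation. By Lemma~\ref{lem:inv}, some $y$ is related to $C$, and the same
$y$ is related to $C'$. Since $\bbisim$ is an equivalence
relation~\cite{Basten}, $C\bbisim C'$.

(3) Lemma~\ref{lem:inv} gives one inclusion, and lockstep runs give the other.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

For deterministic closed loop systems that satisfy the three conditions
of~\cite{BC}, we have determined the bag sizes for which construction M1
preserves branching bisimilarity. The proof is simpler than the original in
three respects.
\begin{itemize}
\item The relation has one clause instead of five, and we never distinguish
empty from nonempty bags. Clauses C1--C3 of~\cite{BC} are the instances
of~\eqref{eq:inv} in which a bag is empty. Clause C4, which describes a common
predecessor of $x$ and $y$, is not needed.
\item The abstraction scheme treats the plant and the supervisor differently,
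but the invariant does not. Four of the six transfer cases therefore reduce to
the two displayed computations in Lemma~\ref{lem:inv}.
\item Once invariance is known, the other two cases only require a path to
exist. That path is found by emptying the input bag and sending at most one
message. This last send is the only step that a bound can obstruct.
\end{itemize}

We have not addressed the construction methods M2--M4 of~\cite{BC}. The
preservation of~\eqref{eq:inv} does not depend on which steps are hidden, so the
equation may be a useful starting point for them as well.

\begin{thebibliography}{10}

\bibitem{Basten}
T.~Basten.
\newblock Branching bisimilarity is an equivalence indeed!
\newblock \emph{Information Processing Letters}, 58(3):141--147, 1996.

\bibitem{Thesis}
H.~Beohar.
\newblock \emph{Refinement of Communication and States in Models of Embedded
Systems}.
\newblock PhD thesis, Eindhoven University of Technology, 2013.

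\bibitem{BC}
H.~Beohar and P.~J.~L. Cuijpers.
\newblock A theory of desynchronisable closed loop systems.
\newblock In \emph{Proceedings of ICE 2010}, EPTCS, 2010. arXiv:1010.5572.

\bibitem{BCpartial}
H.~Beohar and P.~J.~L. Cuijpers.
\newblock Desynchronisability of (partial) closed loop systems.
\newblock Technical report, Eindhoven University of Technology, 2010.

\bibitem{BCdiamonds}
H.~Beohar and P.~J.~L. Cuijpers.
\newblock Avoiding diamonds in desynchronisation.
\newblock \emph{Science of Computer Programming}, 91, Part~A:45--69, 2014.

\bibitem{FJ}
C.~Fischer and W.~Janssen.
\newblock Synchronous development of asynchronous systems.
\newblock In \emph{Proceedings of CONCUR'96}, LNCS 1119, pages 735--750.
Springer, 1996.

\bibitem{GW}
R.~J. van Glabbeek and W.~P. Weijland.
\newblock Branching time and abstraction in bisimulation semantics.
\newblock \emph{Journal of the ACM}, 43(3):555--600, 1996.

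\bibitem{Keller}
R.~M. Keller.
\newblock A fundamental theorem of asynchronous parallel computation.
\newblock In \emph{Parallel Processing}, LNCS 24, pages 102--112. Springer,
1975.

\bibitem{RW}
P.~J. Ramadge and W.~M. Wonham.
\newblock Supervisory control of a class of discrete event processes.
\newblock \emph{SIAM Journal on Control and Optimization}, 25(1):206--230, 1987.

\bibitem{Udding}
J.~T. Udding.
\newblock \emph{Classification and Composition of Delay-Insensitive Circuits}.
\newblock PhD thesis, Eindhoven University of Technology, 1984.

\end{thebibliography}

\end{document}
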